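# An elementary proof of exact penalization for mathematical programs with vanishing constraints under MPVC-MFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel, Kanzow and Outrata introduced a penalty function for mathematical programs with vanishing constraints (MPVCs) and proved that it is exact at every local minimizer satisfying the constraint qualification MPVC-MFCQ. We give a short proof of this theorem which needs only the inverse function theorem and the mean value theorem. In suitable coordinates, a point near the minimizer is made feasible by rounding some small coordinates to zero and taking a single step in a fixed direction. With an added pigeonhole argument, the construction also covers the weaker, partition-wise condition of the same authors.

## 1. Introduction

This note concerns the *mathematical program with vanishing constraints* (MPVC)

$$
\begin{aligned}
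\min\quad & f(x)\\
\text{s.t.}\quad & H_i(x)\ge 0 && (i=1,\dots,l),\\
& G_i(x)H_i(x)\le 0 && (i=1,\dots,l).
\end{aligned}\tag{1}
$$

Throughout, $G_i,H_i:\mathbb R^n\to\mathbb R$ are continuously differentiable, while $f:\mathbb R^n\to\mathbb R$ need only be locally Lipschitz. Ordinary equality and inequality constraints fit into this format; see Remark 3.2.

The problem class goes back to Achtziger and Kanzow [1]. Since the classical $l_1$-penalty function often fails to be exact for it, Hoheisel, Kanzow and Outrata [2] proposed a different one. Their main result [2, Theorem 4.5] says that this function is exact at a local minimizer where MPVC-MFCQ holds. Its proof uses a formula for a limiting normal cone and Motzkin's theorem of the alternative to verify a generalized Mangasarian–Fromovitz condition. A criterion from [3] then gives calmness of a perturbation map, which yields an error bound and finally exactness.

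Later work offers three other routes, each of which also applies under weaker constraint qualifications.

- Khare and Nath [4,5] obtain an error bound from enhanced Fritz John conditions, as Kanzow and Schwartz [6] did for complementarity constraints.
- Benko, Červinka and Hoheisel [7, Section 3.1] argue by contradiction. Ekeland's variational principle and subdifferential calculus produce a sequence of multipliers whose limit violates the constraint qualification.
- Xu and Ye [8] split the feasible set into finitely many pieces and apply an existing error bound theorem to each; see also [9]. Under MPVC-MFCQ, Robinson's theorem [10] suffices for the pieces. This route is short to state, but leaves the analytic work to the quoted theorem.

The proof given here writes down a nearby feasible point and checks its feasibility directly. It uses no multipliers, normal cones, subdifferentials, variational principles or decomposition into subproblems. Nor does it assume any error bound: the classical one for nonlinear programs under MFCQ comes out as a special case.

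Several ingredients are old. Using constraint functions as local coordinates is standard; for MPVCs under linear independence, compare [11]. Treating equations by the implicit function theorem and inequalities by a strict descent direction goes back to Mangasarian and Fromovitz [12]. Comparing constraint values with a residual is familiar from active set identification [13], and our last estimate is the usual Lipschitz argument [14, Proposition 2.4.3]. What appears to be new is that one rounding step, with the residual as threshold, resolves all the disjunctions in (1) at once.

Section 2 collects the definitions and two basic facts. Section 3 proves the theorem. Section 4 adapts the proof to the weaker hypothesis of [2, Theorem 4.2], and Section 5 contains some final remarks.

*Notation:* We fix an arbitrary $l_p$-norm $\|\cdot\|$, $p\in[1,\infty]$, and write $d_S$ for the induced distance to a set $S$. The maximum norm is $\|\cdot\|_\infty$, so that $\|\cdot\|_\infty\le\|\cdot\|$. The feasible set of (1) is $X$. By $\mathcal P(I)$ we mean the set of ordered pairs $(\beta_1,\beta_2)$ of disjoint, possibly empty sets with union $I$.

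## 2. Preliminaries

At a point $x^*\in X$, the indices $1,\dots,l$ fall into the five sets

$$
I_{+0},\quad I_{+-},\quad I_{0+},\quad I_{00},\quad I_{0-},
$$

labelled by the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order. For instance, $I_{0+}=\{i\mid H_i(x^*)=0,\ G_i(x^*)>0\}$. We abbreviate

$$
J:=I_{0+}\cup I_{00}
$$

and observe that

$$
G_i(x^*)<H_i(x^*)\qquad(i\notin J).\tag{2}
$$

**Definition 2.1** ([2, Definition 4.3]). *MPVC-MFCQ* holds at $x^*\in X$ if the vectors $\nabla H_i(x^*)$ $(i\in J)$ are linearly independent and some $d\in\mathbb R^n$ satisfies

$$
\begin{aligned}
\nabla G_i(x^*)^Td&<0 &&(i\in I_{+0}\cup I_{00}),\\
\nabla H_i(x^*)^Td&>0 &&(i\in I_{0-}),\\
\nabla H_i(x^*)^Td&=0 &&(i\in J).
\end{aligned}\tag{3}
$$

To define the penalty function, let

$$
C:=\{(a,b)\in\mathbb R^2\mid b\ge0,\ ab\le0\}=\{(a,b)\in\mathbb R^2\mid -b\le0,\ \min\{a,b\}\le 0\},
$$

and put $\Lambda:=C^l$ and $F(x):=\big(G_i(x),H_i(x)\big)_{i=1,\dots,l}$. The penalty function of [2] is

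$$
P^{VC}(x,\alpha):=f(x)+\alpha\, r(x),\qquad r(x):=d_\Lambda(F(x)).\tag{4}
$$

The residual $r$ is continuous and vanishes precisely on $X$. As in [2], exactness is a property defined at local minimizers $x^*$ of (1): the function $P^{VC}$ is *exact* at $x^*$ if $x^*$ is an unconstrained local minimizer of $P^{VC}(\cdot,\alpha)$ for all sufficiently large $\alpha$.

We need only one further property of the residual.

**Lemma 2.2.** *If $r(x)\le t$, then*

$$
-H_i(x)\le t\quad\text{and}\quad\min\{G_i(x),H_i(x)\}\le t\qquad(i=1,\dots,l).\tag{5}
$$

**Proof.** Let $(a_i,b_i)_{i=1,\dots,l}$ be a point of the closed set $\Lambda$ nearest to $F(x)$. Then $-b_i\le0$ and $\min\{a_i,b_i\}\le0$, while $|G_i(x)-a_i|\le t$ and $|H_i(x)-b_i|\le t$. $\square$

The second fact is the inverse function theorem; see [15, Theorem 9.24].

**Proposition 2.3.** *If $\Phi:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $\Phi'(x^*)$ is nonsingular, then $\Phi$ maps an open neighbourhood of $x^*$ bijectively onto an open neighbourhood of $\Phi(x^*)$, and the inverse is continuously differentiable.*

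## 3. A direct proof of exactness

The following is [2, Theorem 4.5].

**Theorem 3.1.** *If MPVC-MFCQ holds at a local minimizer $x^*$ of* (1)*, then $P^{VC}$ is exact at $x^*$.*

**Proof.** *Coordinates.* Renumber so that $J=\{1,\dots,m\}$, where $m\ge0$. By linear independence, we can append $n-m$ affine functions to $H_1,\dots,H_m$ to get a map $\Phi$ with $\Phi'(x^*)$ nonsingular. Compose $f,G_i,H_i$ with the local inverse of $\Phi$, and replace $x^*$ and $d$ by $\Phi(x^*)$ and $\Phi'(x^*)d$. This preserves local minimality, both for (1) and for (4), and it preserves (3) by the chain rule. Hence we may assume that, near $x^*$,

$$
H_i(x)=x_i\qquad(i\in J).\tag{6}
$$

The last line of (3) then reads $d_i=0$ $(i\in J)$.

*Construction.* Let $\mathcal G$ consist of the functions $G_1,\dots,G_l$ and $-H_i$ $(i\notin J)$. Let $L>0$ be a Lipschitz constant near $x^*$, with respect to $\|\cdot\|_\infty$, for $f$ and all $g\in\mathcal G$. The first two lines of (3) say that $\nabla g(x^*)^Td<0$ for every $g\in\mathcal G$ with $g(x^*)=0$. After multiplying $d$ by a large positive number, these functions satisfy

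$$
\nabla g(\cdot)^Td\le-(L+1)\quad\text{on a ball around }x^*.\tag{7}
$$

Given $x$ near $x^*$, put $t:=r(x)$ and define $z,y\in\mathbb R^n$ by

$$
z_i:=\begin{cases}0&\text{if } i\in J\text{ and }x_i\le t,\\ x_i&\text{otherwise,}\end{cases}\qquad\qquad y:=z+td.\tag{8}
$$

By (5) and (6), $x_i\ge-t$ for $i\in J$, so $\|z-x\|_\infty\le t$. As $x\to x^*$, we have $t\to0$ and thus $z,y\to x^*$. We claim that, for $x$ close enough to $x^*$ and every $g\in\mathcal G$,

$$
g(x)\le t\quad\Longrightarrow\quad g(y)\le0.\tag{9}
$$

By continuity, the premise is false if $g(x^*)>0$, and the conclusion is true if $g(x^*)<0$. If $g(x^*)=0$, then (7) and the mean value theorem give

$$
g(y)\le g(z)-(L+1)t\le g(x)-t,
$$

which proves the claim.

*Feasibility.* Each index $i$ falls under one of three cases.

(i) $i\notin J$: By (2), $G_i(x)<H_i(x)$ for $x$ near $x^*$. So (5) gives $G_i(x)\le t$ and $-H_i(x)\le t$, and (9) yields $G_i(y)\le0\le H_i(y)$.

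(ii) $i\in J$ and $x_i\le t$: Here $H_i(y)=z_i=0$.

(iii) $i\in J$ and $x_i>t$: Here $H_i(y)=x_i>0$. Since $H_i(x)>t$, (5) forces $G_i(x)\le t$, and (9) yields $G_i(y)\le0$.

Thus $y\in X$. For $x$ close enough to $x^*$, local minimality now gives

$$
f(x^*)\le f(y)\le f(x)+L\|y-x\|_\infty\le f(x)+L(1+\|d\|_\infty)\,r(x).
$$

Therefore $x^*$ is a local minimizer of $P^{VC}(\cdot,\alpha)$ for all $\alpha\ge L(1+\|d\|_\infty)$. $\square$

**Remark 3.2.** A continuously differentiable inequality $g(x)\le0$ is the vanishing constraint with $(G,H)=(g,1)$, and an equation $h(x)=0$ is the one with $(G,H)=(1,h)$. Near $(g(x^*),1)$ the set $C$ coincides with the half-plane $\{a\le 0\}$, and near $(1,0)$ with the line $\{b=0\}$. Locally, these constraints therefore contribute the usual residuals $\max\{g,0\}$ and $|h|$, and Definition 2.1 imposes the usual MFCQ requirements on them. So Theorem 3.1 covers MPVCs with additional standard constraints. It also contains the exactness of the $l_1$-penalty function for nonlinear programs under MFCQ; cf. [16].

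## 4. Exactness under a weaker assumption

Exactness is also obtained in [2] under the hypothesis of [2, Theorem 4.2], which allows a different direction for each partition of $I_{00}$. Up to the sign of the directions, this is the hypothesis of the next theorem. It follows from MPVC-MFCQ and is strictly weaker, as $n=l=1$, $G_1(x)=H_1(x)=x$, $x^*=0$ shows.

The step in (8) may now decrease a coordinate $x_i>t$ with $i\in J$. To keep it positive, we place the threshold $t$ at the lower end of a wide gap between the coordinates.

**Theorem 4.1.** *Let $x^*$ be a local minimizer of* (1)*. Suppose that the vectors $\nabla H_i(x^*)$ $(i\in J)$ are linearly independent and that, for each $\beta=(\beta_1,\beta_2)\in\mathcal P(I_{00})$, some $d^\beta\in\mathbb R^n$ satisfies*

$$
\begin{aligned}
\nabla G_i(x^*)^Td^\beta&<0 &&(i\in I_{+0}\cup\beta_2),\\
\nabla H_i(x^*)^Td^\beta&>0 &&(i\in I_{0-}),\\
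\nabla H_i(x^*)^Td^\beta&=0 &&(i\in I_{0+}\cup\beta_1).
\end{aligned}
$$

*Then $P^{VC}$ is exact at $x^*$.*

**Proof.** Take the coordinates (6), the family $\mathcal G$ and the constant $L$ as before. Then $d_i^\beta=0$ for $i\in I_{0+}\cup\beta_1$. Scale each of the finitely many vectors $d^\beta$ so that (7) holds with $d=d^\beta$ for $G_i$ $(i\in I_{+0}\cup\beta_2)$ and $-H_i$ $(i\in I_{0-})$. Choose $K\ge2$ with $\|d^\beta\|_\infty\le K$ for all $\beta$.

Let $x$ be near $x^*$. We construct $y\in X$ with

$$
\|y-x\|_\infty\le(1+K)K^m\,r(x).\tag{10}
$$

If $r(x)=0$, take $y=x$. Otherwise, the $m+1$ intervals $\big(K^jr(x),K^{j+1}r(x)\big]$, $j=0,\dots,m$, are disjoint, so one of them contains none of $x_1,\dots,x_m$. Call it $(t,Kt]$. Then $r(x)\le t\le K^mr(x)$, and in particular (5) holds. Put

$$
\beta_1:=\{i\in I_{00}\mid x_i\le t\},\qquad\beta_2:=I_{00}\setminus\beta_1,
$$

and define $z,y$ by (8) with this $t$ and $d=d^\beta$. Again $\|z-x\|_\infty\le t$, which gives (10), and $t\to0$ and $z,y\to x^*$ as $x\to x^*$. The proof of (9) applies unchanged to every member of $\mathcal G$ except the $G_i$ with $i\in\beta_1$.

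Case (i) is as before. In case (ii), we have $i\in I_{0+}\cup\beta_1$, so $H_i(y)=td_i^\beta=0$. In case (iii), we have $i\notin\beta_1$, so (5) and (9) again give $G_i(y)\le0$. Moreover, $x_i>Kt$ by the choice of $t$, whence $H_i(y)=x_i+td_i^\beta>0$.

Thus $y\in X$, and $f(x^*)\le f(y)\le f(x)+L(1+K)K^m r(x)$ for all $x$ close enough to $x^*$. $\square$

The construction also yields the error bound and the calmness statement that serve as intermediate steps in [2].

**Corollary 4.2.** *Let $x^*\in X$ satisfy MPVC-MFCQ or, more generally, the gradient conditions of Theorem* 4.1*. Then there are $c>0$ and a neighbourhood $U$ of $x^*$ with*

$$
d_X(x)\le c\,r(x)\qquad(x\in U).
$$

*In particular, the map $M(q):=\{x\mid F(x)+q\in\Lambda\}$ is calm at $(0,x^*)$: one has $d_{M(0)}(x)\le c\|q\|$ for all $q$ and all $x\in M(q)\cap U$.*

**Proof.** The construction of $y\in X$ satisfying (10) did not use the minimality of $x^*$. The local inverse of $\Phi$ is Lipschitz near $\Phi(x^*)$, so (10) holds in the original coordinates with another constant. Finally, $M(0)=X$, and $x\in M(q)$ implies $r(x)\le\|q\|$. $\square$

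## 5. Final remarks

Under MPVC-MFCQ, the exactness of $P^{VC}$ comes down to the formula (8) and the implication (9). The inverse function theorem serves only to turn the functions $H_i$ $(i\in J)$ into coordinates. If these functions are affine, linear algebra can take its place.

The argument does rely on the linear independence of their gradients. It therefore does not replace the methods of [4,5,7,8] under conditions such as quasinormality, where this independence may fail.
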